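\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\ind}{\mathds{1}}

\begin{document}

\title{Short Proofs for Duration-differentiated Energy Services with a Continuum of Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A duration-differentiated load needs constant power for a given number of time slots and accepts any choice of slots. Nayyar, Negrete-Pincetic, Poolla and Varaiya showed that majorization decides whether a supply is adequate for a continuum of such loads. We prove their theorem in full from a one-line recursion for the unserved tail energy. The recursion gives necessity, sufficiency, the correctness of their scheduling rule and the least additional energy together, with no transfers, exchanges or flows. We also give a direct proof of their market theorem, in corrected form, without Lyapunov's convexity theorem or a duality theorem. For bounded measurable utilities and positive supply in every slot, every welfare optimum is a competitive equilibrium. An optimum exists if the utilities are also upper semicontinuous in the power level. The original statement assumes neither positive supply nor semicontinuity, and we show that it fails if either is dropped.
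\end{abstract}

\section{Introduction}

Wind and solar power are easier to use when loads can be moved to the hours in which power is available. Nayyar, Negrete-Pincetic, Poolla and Varaiya \cite{source} model such flexibility by a continuum of \emph{duration-differentiated} loads. Their central result, \cite[Theorem 1]{source}, says that a supply profile meets these loads exactly if and only if it is majorized by the demand profile. On it they build a scheduling rule, Longest Leftover Duration First (LLDF), and a forward market, for which \cite[Theorem 6]{source} asserts an efficient competitive equilibrium.

The adequacy theorem is a continuum form of the Gale--Ryser theorem; see also Lorentz \cite{lorentz} for plane sets and \cite{finite} for finitely many loads. Classical proofs use network flows \cite{gale}, a greedy construction with an inductive check of majorization \cite{ryser}, or repeated local moves \cite{krause}. The proof in \cite{source} quotes the decomposition of majorization into Robin Hood transfers, proves necessity separately, and needs a further exchange argument for LLDF. Closest to our argument is that of Zachary et al.\ \cite[Theorem 2.1]{zachary} for energy stores. They follow the energy--power transform of \cite{evans} along a greedy policy. This gives a differential inequality that is tight at certain breakpoints, so they track the breakpoints, locate a critical one, and then treat necessity.

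In this paper we cut the remaining demand by duration rather than by power. The resulting tail energy obeys a two-term recursion, as an inequality for every schedule and as an identity for LLDF. Unrolling it is the whole proof. The greedy idea goes back to Ryser, and the shortfall formula that we obtain appears for finitely many loads in \cite[Theorem 3]{finite}. Our contribution is the derivation.

The market theorem is derived in \cite{source} from the convexity and closedness of a set-valued integral \cite{aumann}, followed by Lagrange duality. Closedness can fail, and the theorem is false as stated in the version cited here. We prove it when every slot has positive supply and a welfare optimum exists, and we prove that an optimum exists for bounded measurable utilities that are upper semicontinuous in power. Existence results of this kind go back to Aumann and Perles \cite{perles}, and are closely tied to Lyapunov's theorem and Fatou's lemma in several dimensions \cite{schmeidler,balder}. We replace these tools by one lemma with a direct proof. Apart from basic analysis, the only result we quote is the measurable selection theorem.

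Adequacy and scheduling are treated in \S\ref{sec:adequacy} and the market in \S\ref{sec:market}. The two counterexamples are in \S\ref{sec:examples}, and \S\ref{sec:conclusions} concludes.

\subsection*{Notation}
Slots are numbered $t=1,\dots,T$. Vectors are bold and are compared coordinatewise; $\V c>0$ means that all coordinates are positive. We write $\V 1=(1,\dots,1)$, $u_+=\max(u,0)$, and $\ind$ for an indicator. Measurability is in the Lebesgue sense on $[0,1]$, in the Borel sense in other variables, and with respect to the product $\sigma$-algebra jointly.

\section{Adequacy Conditions}\label{sec:adequacy}

We use the model of \cite{source}.

\textbf{Consumers.} Load $x\in[0,1]$ needs power $\ell(x)\ge0$ in any $h(x)\in\{1,\dots,T\}$ slots. Here $h$ is measurable and $\ell$ is integrable. A set $E$ of loads draws power $\mu(E)=\int_E\ell(x)\,dx$.

\textbf{Supply.} Slot $t$ has power $q_t\ge0$. Sorting $\V q$ gives the supply profile $p_1\ge\dots\ge p_T$.

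\textbf{Demand.} The demand profile is $d_t=\mu\{h\ge t\}$.

\subsection{Adequacy}

\begin{definition}
A \emph{schedule} is a list of measurable sets $A_1,\dots,A_T\subset[0,1]$ with $\mu(A_t)\le q_t$. The supply is \emph{simply adequate} if some schedule has $\sum_t\ind_{A_t}(x)=h(x)$ for every $x$. It is \emph{exactly adequate} if such a schedule can be chosen with $\mu(A_t)=q_t$ for all $t$.
\end{definition}

\begin{theorem}[{\cite[Theorems 1 and 2]{source}}]\label{thm:adequacy}
The supply is simply adequate if and only if
\begin{equation}\label{eq:tail}
\sum_{i=t}^T d_i\le\sum_{i=t}^T p_i,\qquad t=1,\dots,T.
\end{equation}
It is exactly adequate if and only if $\sum_{i=1}^t p_i\le\sum_{i=1}^t d_i$ for all $t$, with equality at $t=T$.
\end{theorem}

\begin{proof}
For any schedule, define the leftover duration and the tail energy after slot $t$ by
\[
y_t=h-\sum_{i\le t}\ind_{A_i},\qquad D_t(k)=\int(y_t-k)_+\,d\mu,\quad k=0,1,2,\dots
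\]
Thus $D_0(k)=\sum_{i>k}d_i$, and $D_T(0)$ is the energy left unserved. The set $E=\{y_{t-1}>k\}$ has $\mu(E)=D_{t-1}(k)-D_{t-1}(k+1)$, and
\begin{equation}\label{eq:drop}
D_{t-1}(k)-D_t(k)=\mu(A_t\cap E)\le\min\{q_t,\mu(E)\}.
\end{equation}
In other words,
\begin{equation}\label{eq:rec}
D_t(k)\ge\max\{D_{t-1}(k)-q_t,\;D_{t-1}(k+1)\}.
\end{equation}
Apply this $T$ times, and let $S$ be the set of slots in which the first term is taken:
\begin{equation}\label{eq:unroll}
D_T(0)\ge\max_{S\subset\{1,\dots,T\}}\Big[D_0(T-|S|)-\sum_{t\in S}q_t\Big]
=\max_{0\le k\le T}\sum_{i>k}(d_i-p_i)=:\Delta .
\end{equation}
The term $k=T$ is zero, so \eqref{eq:tail} says that $\Delta=0$.

The LLDF schedule ranks the unfinished loads $\{y_{t-1}>0\}$ by decreasing $y_{t-1}$, breaking ties by increasing $x$. It takes $A_t$ to be the longest initial segment of power at most $q_t$. As $\mu$ has no atoms, either $\mu(A_t)=q_t$ or $A_t$ contains every unfinished load. The set $E$ is also an initial segment, so one of $A_t$ and $E$ contains the other. Hence for LLDF equality holds in \eqref{eq:drop}, and therefore in \eqref{eq:rec} and \eqref{eq:unroll}.

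So $\Delta$ is the least possible unserved energy, and simple adequacy forces $\Delta=0$. Conversely, if $\Delta=0$, LLDF finishes all loads outside a $\mu$-null set. Reassigning each load of that set to its first $h(x)$ slots changes no $\mu(A_t)$, so the supply is simply adequate.

Finally, a schedule that meets all loads uses energy $\sum_t\mu(A_t)=\int h\,d\mu=\sum_t d_t$. It therefore exhausts every slot if and only if $\sum_t d_t=\sum_t p_t$. When the totals agree, subtracting \eqref{eq:tail} from them gives the equivalent inequalities in the statement.
\end{proof}

\begin{remark}
With counting measure on finitely many loads and integer $q_t$, the same argument proves the Gale--Ryser theorem.
\end{remark}

\subsection{Allocation}

The schedule just used is the causal rule of \cite{source}, with the understanding that finished loads receive no more power. It needs no correction on a null set.

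\begin{theorem}[{\cite[Theorem 3]{source}}]
If the supply is simply adequate, LLDF finishes every load.
\end{theorem}

\begin{proof}
We have shown that $D_T(0)=0$. Suppose $y_T(x)>0$ for some $x$. Since $h(x)\le T$, this load misses a slot; let $t$ be the last one. Then $x$ lies in the initial segment $E=\{y_{t-1}>T-t\}$ but not in $A_t$, so $\mu(E)>q_t$. Hence $E\setminus A_t$ has positive power. None of its loads can finish in the remaining $T-t$ slots, which contradicts $D_T(0)=0$.
\end{proof}

\subsection{Additional Power Procurement}

\begin{corollary}
The least value of $\sum_t a_t$ over all $\V a\ge0$ that make $\V q+\V a$ simply adequate is $\Delta$.
\end{corollary}

\begin{proof}
Adding $\V a$ lowers each bracket in \eqref{eq:unroll} by at most $\sum_t a_t$, so $\Delta$ is needed. Conversely, run LLDF and buy power for load $x$ in the first $y_T(x)$ slots that it missed. The energy bought is $D_T(0)=\Delta$.
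\end{proof}

\section{Market Implementation}\label{sec:market}

Define vectors $\V r(h)$ and $\V s$ by $r_t(h)=(h+1-t)_+$ and $s_t=\sum_{i\ge t}p_i$. In this notation the market of \cite{source} is as follows.
\begin{itemize}
\item Services: $(\ell,h)\in[0,\infty)\times\{1,\dots,T\}$ costs $\pi_h\ell$.
\item Consumers: $x$ has utility $U(x,\ell,h)$. Throughout, $U$ is measurable and $0\le U\le M$ for a constant $M$. It need not be concave or monotone.
\item Supplier: it can offer power $L_h\ge0$ at each duration $h$ whenever $\sum_h L_h\V r(h)\le\V s$.
\end{itemize}

We use the measurable projection and selection theorem \cite[Theorems III.22 and III.23]{cv}: \emph{if $\Gamma\subset[0,1]\times\mathbb R^m$ is measurable, then its projection on $[0,1]$ is measurable, and some measurable function defined on that projection has its graph in $\Gamma$.} It makes the pointwise suprema, infima and choices below measurable in $x$. Statements about consumers in this section hold almost everywhere.

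\subsection{Social Welfare Problem}

An allocation is a measurable map $x\mapsto(\ell(x),h(x))$, and its welfare is $J=\int_0^1U(x,\ell(x),h(x))\,dx$. It is \emph{feasible} if the supply is simply adequate for it. By Theorem \ref{thm:adequacy} this means
\[
\bar{\V z}:=\int_0^1\ell(x)\V r(h(x))\,dx\le\V s .
\]
For $\blam\in\mathbb R_+^T$ put $\pi_h=\blam\cdot\V r(h)$, as in \cite{source}, and define
\[
v(x,\blam)=\sup_{\ell,h}\,[U(x,\ell,h)-\pi_h\ell],\qquad
g(\blam)=\int_0^1v(x,\blam)\,dx+\blam\cdot\V s,\qquad
W=\inf_{\blam\ge0}g(\blam).
\]
Then $0\le v\le M$, and every feasible allocation satisfies
\begin{equation}\label{eq:gap}
g(\blam)-J=\int_0^1\big[v(x,\blam)-U(x,\ell(x),h(x))+\pi_{h(x)}\ell(x)\big]dx+\blam\cdot(\V s-\bar{\V z}).
\end{equation}
The integrand and the last term are nonnegative, so $J\le W$. The next lemma closes the gap.

\begin{lemma}\label{lem:sweep}
Let $F(x)\subset\mathbb R_+^n$, $x\in[\alpha,1]$, be closed sets with measurable graph, nonempty for almost every $x$. Put $\varphi(x,\V c)=\inf_{\V z\in F(x)}\V c\cdot\V z$. If $\V w\in\mathbb R^n$ satisfies
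\begin{equation}\label{eq:hyp}
\int_\alpha^1\varphi(x,\V c)\,dx\le\V c\cdot\V w\qquad\text{for all }\V c>0,
\end{equation}
then there is a measurable $\V f$ with $\V f(x)\in F(x)$ almost everywhere and $\int_\alpha^1\V f\le\V w$.
\end{lemma}

The proof is in the Appendix.

\begin{theorem}\label{thm:welfare}
Let $U\ge0$ be bounded and measurable.
\begin{itemize}
\item[(a)] If $U$ is upper semicontinuous in $\ell$, some feasible allocation has welfare $W$, and so is optimal.
\item[(b)] If $p_T>0$, the supremum of welfare over feasible allocations is $W$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F(x)\subset\mathbb R_+^{1+T}$ be the closure of the set of points
\[
\V u(x,\ell,h)=\big(M-U(x,\ell,h),\;\ell\,\V r(h)\big).
\]
Its graph is measurable, because the distance from $\V z$ to $F(x)$ is measurable in $x$ and continuous in $\V z$. Fix $\theta\in(0,1]$ and let $\V w=(M-\theta W,\theta\V s)$. For $\V c=(1,\blam)$, the bounds $v\ge0$ and $g\ge W$ give
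\[
\int_0^1\varphi(x,\V c)\,dx=M-\int_0^1v(x,\blam)\,dx\le M-\theta(W-\blam\cdot\V s)=\V c\cdot\V w .
\]
By homogeneity \eqref{eq:hyp} holds, so there is a selection $\V f$ of $F$ with $\int_0^1\V f\le\V w$.

(a) Take $\theta=1$. Write $\V f(x)=\lim_j\V u(x,\ell_j,h_j)$. The $\ell_j$ are bounded because $r_1(h)\ge1$, so a subsequence of $(\ell_j,h_j)$ converges to some $(\ell,h)$. Semicontinuity gives $\V u(x,\ell,h)\le\V f(x)$. A measurable choice of such services is feasible and has welfare at least $W$.

(b) Take $\theta<1$ and $\epsilon=(1-\theta)p_T>0$. Choose services measurably with $\V u(x,\ell(x),h(x))\le\V f(x)+\epsilon\V 1$. Then $\bar{\V z}\le\theta\V s+\epsilon\V 1\le\V s$ and $J\ge\theta W-\epsilon$. Let $\theta\to1$.
\end{proof}

\subsection{Competitive Equilibrium Analysis}

\begin{definition}
Real prices $\pi_1,\dots,\pi_T$ and an allocation form a \emph{competitive equilibrium} if two conditions hold. First, $(\ell(x),h(x))$ maximizes $U(x,\ell,h)-\pi_h\ell$ for almost every $x$. Second, the market-clearing bundle $L_h=\int_0^1\ell(x)\ind_{\{h(x)=h\}}dx$ can be offered, and maximizes the revenue $\sum_h\pi_hL_h$ among all bundles that can be offered. The equilibrium is \emph{efficient} if the allocation maximizes welfare.
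\end{definition}

\begin{theorem}[{corrected form of \cite[Theorem 6]{source}}]\label{thm:market}
Let $U\ge0$ be bounded and measurable, and let $p_T>0$. There are prices at which every welfare-maximizing allocation is a competitive equilibrium. If $U$ is also upper semicontinuous in $\ell$, an efficient competitive equilibrium exists.
\end{theorem}

\begin{proof}
Each $v(x,\cdot)$ is a nonnegative supremum of affine functions, so $g$ is lower semicontinuous by the scalar Fatou lemma. Also $g(\blam)\ge p_T\sum_t\lambda_t$. Hence $g(\blam)=W$ for some $\blam\ge0$. We use the prices $\pi_h=\blam\cdot\V r(h)$.

An optimal allocation has $J=W$ by Theorem \ref{thm:welfare}(b), so both terms on the right of \eqref{eq:gap} vanish. The vanishing of the first says that consumers optimize. The market-clearing bundle has $\sum_hL_h\V r(h)=\bar{\V z}\le\V s$, and the vanishing of the second says that it earns $\blam\cdot\V s$. Any bundle $(L'_h)$ that can be offered earns $\blam\cdot\sum_hL'_h\V r(h)\le\blam\cdot\V s$. Thus the supplier optimizes too. The last assertion follows from Theorem \ref{thm:welfare}(a).
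\end{proof}

\begin{remark}
For $p_T>0$ and any bounded measurable $U\ge0$, an efficient equilibrium therefore exists exactly when a welfare optimum does. So for positive supply, Theorem \ref{thm:market} covers every case in which the original assertion is true.
\end{remark}

\section{Illustrative Cases}\label{sec:examples}

Both markets below have identical consumers and satisfy the assumptions of \cite{source}. Neither has an efficient equilibrium.

\subsection{Positive supply, utility not upper semicontinuous}
Let $T=1$, $p_1=1$ and $U=\ell\,\ind_{\{\ell<1\}}$. Every allocation has welfare below $1$, while constant allocations with $\ell\uparrow1$ are feasible and have welfare tending to $1$. No optimum exists, so Theorems 5 and 6 of \cite{source} both need an added hypothesis.

\subsection{Continuous utility, a slot without supply}
Let $T=2$, $\V p=(1,0)$ and $U=\min(\sqrt\ell,1)\ind_{\{h=2\}}$. An equilibrium would have $\pi_1\ge0$, since otherwise consumers have no best service. It would also have $L_2=0$, so almost every consumer would have net benefit at most $0$. But whatever $\pi_2$ is, the service $(\ell,2)$ has positive net benefit for small $\ell>0$. No equilibrium exists.

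\section{Conclusions}\label{sec:conclusions}

The adequacy conditions, the scheduling rule and the cost of a shortfall all follow from the recursion \eqref{eq:rec}, with no hypotheses beyond those of \cite{source}. With positive supply and bounded measurable utilities that are upper semicontinuous in power, an efficient equilibrium follows from the identity \eqref{eq:gap} and Lemma \ref{lem:sweep}. The recursion is exact because the sets $\{y_t>k\}$ are nested. Loads with individual arrival times and deadlines are not covered by this argument.

\appendix[Proof of Lemma \ref{lem:sweep}]

We follow a selection from left to right until one of the inequalities \eqref{eq:hyp} becomes tight for the remaining interval. We then keep only the points that are cheapest in that direction, and repeat. The lemma is a known kind of consequence of \cite{aumann,schmeidler}. Passing to a supporting face, and stopping when a target reaches the boundary of a reachable set, are familiar from proofs of Lyapunov's theorem and from time-optimal control; compare \cite{yorke,artstein}. Here they are applied directly to \eqref{eq:hyp}, so no set has to be proved convex or closed, and $F(x)$ may be unbounded.

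Since $\varphi(x,\V c)\le\varphi(x,\V c+\epsilon\V 1)$, the inequality in \eqref{eq:hyp} holds for all $\V c\ge0$. Call a nonzero $\V c\ge0$ \emph{settled} if it gives equality there and, for almost every $x$, $\V c\cdot\V z$ is constant on $F(x)$. Let $K$ be the set of points of the unit simplex whose support does not contain the support of any settled vector. It is a union of closed faces of the simplex, hence compact. We use induction on the number of faces contained in $K$.

\textit{Step 1: stop when an inequality becomes tight.}
Choose $\V f(x)\in F(x)$ measurably so as to minimize $\V 1\cdot\V z$. The minimum is attained because $F(x)$ is a closed subset of $\mathbb R_+^n$, and $\V f$ is integrable by \eqref{eq:hyp} with $\V c=\V 1$. Define the slack
\begin{align*}
\sigma(b,\V c)&=\V c\cdot\Big(\V w-\int_\alpha^b\V f\Big)-\int_b^1\varphi(x,\V c)\,dx\\
&=\V c\cdot\Big(\V w-\int_\alpha^1\V f\Big)+\int_b^1\big[\V c\cdot\V f(x)-\varphi(x,\V c)\big]dx .
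\end{align*}
For $\V c$ in the simplex, the last integrand lies between $0$ and $\V 1\cdot\V f(x)$ and is lower semicontinuous in $\V c$. So $\sigma$ is continuous in $b$, uniformly over the simplex, and lower semicontinuous in $\V c$ by Fatou's lemma. As $\sigma(\alpha,\cdot)\ge0$, there is a largest $b\in[\alpha,1]$ such that $\sigma(b,\V c)\ge0$ for all $\V c\ge0$. If $b=1$, then $\int_\alpha^1\V f\le\V w$ and we are done.

If $b<1$, we claim that $\sigma(b,\V c)=0$ for some $\V c\in K$. Otherwise $\sigma(b,\cdot)$ is bounded away from zero on $K$, so $\sigma(b',\cdot)\ge0$ on $K$ for some $b'>b$. Take any $\V c\ge0$. While its support contains that of a settled vector, subtract the largest multiple of that vector which keeps $\V c\ge0$. Each subtraction shrinks the support and leaves $\sigma(b',\V c)$ unchanged. We end at $0$ or at a positive multiple of a point of $K$. Thus $\sigma(b',\V c)\ge0$ for all $\V c\ge0$, contrary to the choice of $b$. This proves the claim. In particular $b=1$ when $K$ is empty, which starts the induction.

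\textit{Step 2: keep the cheapest points.}
Fix $\V c\in K$ with $\sigma(b,\V c)=0$, and put
\[
\V w'=\V w-\int_\alpha^b\V f,\qquad
F'(x)=\{\V z\in F(x):\V c\cdot\V z=\varphi(x,\V c)\},\quad x\in[b,1].
\]
These sets are closed and have measurable graph. For $\V e>0$ and $k=1,2,\dots$,
\[
\varphi(x,\V e+k\V c)-k\varphi(x,\V c)=\min_{\V z\in F(x)}\big\{\V e\cdot\V z+k[\V c\cdot\V z-\varphi(x,\V c)]\big\}.
\]
The integral of the left side over $[b,1]$ is at most $\V e\cdot\V w'$, because $\sigma(b,\V e+k\V c)\ge0$ and $\sigma(b,\V c)=0$. The right side is nonnegative and increases with $k$ to $\inf_{\V z\in F'(x)}\V e\cdot\V z$, where $\inf\emptyset=\infty$. Indeed, it never exceeds this infimum; and if it stays at most $\rho$, then the minimizers are bounded and any limit point $\V z$ lies in $F'(x)$ with $\V e\cdot\V z\le\rho$. By monotone convergence, $F'(x)$ is nonempty almost everywhere and $F',\V w'$ satisfy \eqref{eq:hyp} on $[b,1]$.

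Every vector that was settled has zero slack at $b$, so it remains settled for $F',\V w'$. In addition $\V c$ is now settled. Hence $K$ loses at least one face. By induction, $F'$ has a selection on $[b,1]$ with integral at most $\V w'$. Together with $\V f$ on $[\alpha,b)$, it is the required selection of $F$. \hfill$\square$

\end{document}
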